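# Asymptotically Sharp Loss Bounds for Noise-Tolerant On-line Learning of Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klasner and Simon turned Bernstein's on-line algorithm for noise-free linear functions on $\mathbb R^n$ into an algorithm $B^{nt}$ that tolerates misfit of bounded euclidean length. They proved it optimal for the loss $|y-\tilde y|^r$ with $r\ge2$, and conjectured that it is optimal up to a constant factor for $0<r<2$. We show that the conjecture is false for the values they give to the algorithm's free parameter, and true for another value. Our main result is a much more precise lower bound. If the parameter is tuned to $r$, the dimension, the norm bounds and the number of trials, then every deterministic learner has worst-case loss at least $1-6/\sqrt n$ times that of $B^{nt}$. When $n$ divides the number of trials, we determine the minimum total loss explicitly up to a factor $1-1/n$. This uses an exact form of the elliptical potential lemma.

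The lower bound method applies to every loss that is nondecreasing in the absolute error. For the number of errors of size at least $\gamma$, it gives the deterministic optimum explicitly up to a factor $1-9n^{-1/4}$. For every such loss of at most quadratic growth, it shows that the tuned $B^{nt}$ is optimal to first order when the dimension, the number of trials and the squared bounds on weights and misfit grow proportionally.

## 1 Introduction

Fix reals $M,W,N>0$ and integers $n,m\ge1$. All norms are euclidean, and a prime denotes transposition. A learner goes through $m$ trials, and trial $t$ has three steps:

1. The learner sees an instance $x_t\in\mathbb R^n$ with $\|x_t\|\le M$.
2. It names a real number $\tilde y_t$.
3. It is told the outcome $y_t$ and is charged $l(|y_t-\tilde y_t|)$.

A *loss-function* is any nondecreasing $l:[0,\infty)\to[0,\infty)$. A sequence of trials is *allowed* if
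$$y_t=w'x_t+\eta_t\qquad\text{for some } w\in\mathbb R^n,\ \eta\in\mathbb R^m \text{ with } \|w\|\le W,\ \|\eta\|\le N .$$
We call $\eta$ the *misfit*. Learners are deterministic and know all parameters.

The *total loss* $A_l(M,W,N,n,m)$ of a learner $A$ is the supremum of its summed charges over all allowed sequences. The infimum over $A$ is the *minimum total loss* $E_l(M,W,N,n,m)$. It is nondecreasing in each argument, and depends on $M$ and $W$ only through $WM$. We drop arguments that are clear from the context.

Two loss-functions are of particular interest. The *$r$-loss* is $l(e)=e^r$, and we write $E_r$ for its minimum total loss. The *discrete $\gamma$-loss* is $1$ for $e\ge\gamma$ and $0$ otherwise. For this loss we put no bound on the number of trials and write $E^D_\gamma(M,W,N,n)$.

Klasner and Simon [11] treat the misfit as $m$ further weights, by appending to $x_t$ a fresh coordinate of size $K$. Running Bernstein's noise-free algorithm [5] on the extended instances gives their algorithm $B^{nt}$. For $r\ge2$ and $K=\sqrt{MN/W}$, it attains $E_r=(WM+N)^r$, as does gradient descent [8]. For $0<r<2$ and $m\ge n$, they state the lower and upper bounds
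$$L=(WM)^rn^{1-r/2}+N^rm^{1-r/2}\qquad\text{and}\qquad (WM+N)^rm^{1-r/2},\tag{1}$$
whose ratio is unbounded. They conjecture that $B^{nt}$ is optimal up to a constant factor.

Two remarks on (1) are in order. First, $E_r\ge L$ is correct for $r\ge1$, but fails for $r<1$ and $m=n$. We only use $E_r\ge L/2$. This holds because the first term of $L$ can be forced without misfit and the second with zero instances. Second, for $m\le n$ the upper bound in (1) is exact, as orthogonal instances with outcomes $\pm(WM+N)/\sqrt m$ show. So the open case is $m>n$.

We know of no earlier resolution of the conjecture. Later work on linear prediction has mostly measured regret, for the absolute loss [12] or for the square loss with constrained outcomes [3, 4, 9, 14]. Attias et al. [2] characterize the minimum total loss of a general noise-free problem by a tree parameter, up to a constant factor. These results do not determine the leading constant of $E_r$ or $E^D_\gamma$. The closest relative of our lower bound is off-line. Melkman and Micchelli [13] showed that suitably regularized least squares is worst-case optimal for estimation in Hilbert space under separate bounds on signal and noise.

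Section 2 recalls that $B^{nt}$ is ridge regression, and proves the conjecture with the factor $2^{r/2}$ for $K=N/W$. It also gives an example in which no $K$ is exactly optimal. Section 3 contains the general lower bound.

Section 4 treats the $r$-loss for $0<r<2$. The best $K$ is optimal up to a factor $1-6/\sqrt n$ for all $m$, and $E_r$ is determined explicitly up to a factor $1-1/n$ when $n$ divides $m$. The values $K=M$ and $K=\sqrt{MN/W}$ from [11] can lose a power of $m/n$. We do not obtain a closed formula when $n$ does not divide $m$.

Section 5 determines $E^D_\gamma$ up to a factor $1-9n^{-1/4}$. In [11] this loss was analyzed only without misfit.

## 2 The Conversion and its Parameter

Bernstein's algorithm predicts with the shortest weight vector that fits the past trials. On the extended instances, it therefore minimizes $\|w\|^2+\|\eta\|^2/K^2$ subject to $y_s=w'x_s+\eta_s$ for $s<t$. This is ridge regression with parameter $\lambda=K^2$. We denote it by $B^\lambda$ and use its recursive form.

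**Algorithm $B^\lambda$**

**Initialization** $C_0=\lambda I$ and $w_0=0$.

**Main Loop** In trial $t$:

1. Predict $\tilde y_t=w_{t-1}'x_t$ and compute the error $e_t=y_t-\tilde y_t$.
2. Set $C_t=C_{t-1}+x_tx_t'$, $\;g_t=C_t^{-1}x_t$ and $w_t=w_{t-1}+e_tg_t$.

A sequence $x_1,\dots,x_m$ of instances is called a *design*. Its *growth factors* are
$$\rho_t=1+x_t'C_{t-1}^{-1}x_t=\frac{\det C_t}{\det C_{t-1}}\le 1+\frac{M^2}{\lambda}.$$
The following identity is known; see [3, 15].

**Lemma 2.1** *The vector $w_m$ minimizes $Q_m(w)=\lambda\|w\|^2+\sum_{t\le m}(y_t-w'x_t)^2$, and $Q_m(w_m)=\sum_{t\le m}e_t^2/\rho_t$.*

**Proof** By induction,
$$Q_t(w_{t-1}+v)=Q_{t-1}(w_{t-1})+v'C_{t-1}v+(e_t-v'x_t)^2 .$$
This is least at $v=e_tg_t$. There the last two terms add up to $e_t^2(1-x_t'g_t)=e_t^2/\rho_t$. •

A *$\lambda$-plan* is a design together with numbers $e_1,\dots,e_m\ge0$ such that
$$\sum_{t}e_t^2/\rho_t\le\lambda W^2+N^2. \tag{2}$$
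Its *value* is $\sum_t l(e_t)$. Let $U_l^\lambda$ be the supremum of the values of all $\lambda$-plans, and put
$$U_l=\inf_{\lambda>0}U_l^\lambda,\qquad B_l^*=\inf_{\lambda>0}B_l^\lambda .$$
By Lemma 2.1, the absolute errors of $B^\lambda$ on an allowed sequence satisfy (2). Hence $B^\lambda_l\le U^\lambda_l$ and
$$E_l\le B_l^*\le U_l. \tag{3}$$

**Theorem 2.2** *Let $K=N/W$ and $\lambda=K^2$. For every loss-function,*
$$B^\lambda_l(M,W,N,n,m)\le E_l(M,\sqrt2\,W,\sqrt2\,N,n,m).$$
*In particular, $B_r^\lambda\le2^{r/2}E_r$ for all $r>0$.*

**Proof** Fix a $\lambda$-plan. The adversary presents its design and simulates $B^\lambda$. As outcome it takes whichever of $w_{t-1}'x_t\pm e_t$ is farther from the learner's prediction. The learner errs by at least $e_t$, so it pays at least the value of the plan.

Let $\eta$ be the misfit of the final vector $w_m$. Lemma 2.1 and (2) give $\lambda\|w_m\|^2+\|\eta\|^2\le2N^2$. Thus $\|w_m\|^2\le2W^2$ and $\|\eta\|^2\le2N^2$. The claim for the $r$-loss follows by scaling the outcomes. •

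Exact optimality, which holds for $r\ge2$, is lost below $2$.

**Example 2.3** *For $r=1$, $n=1$ and $m=2$, we have $E_1\le WM+\sqrt2N<B_1^\lambda$ for every $\lambda>0$.*

**Proof** Predict $0$ first. Then predict the midpoint of the interval $[y^-,y^+]$ of outcomes that are still allowed. By symmetry assume $y_1\ge0$. The loss is at most
$$\frac{y_1+y^+}{2}+\frac{y_1-y^-}{2}\le W\,\frac{|x_1+x_2|+|x_1-x_2|}{2}+\sqrt2N\le WM+\sqrt2N .$$

For $x_1=x_2=M$, the algorithm $B^\lambda$ predicts $0$ and then $\alpha y_1$, where $\alpha=M^2/(\lambda+M^2)$. Its loss is at least $(1-\alpha)y_1+y_2$ and at least $(1+\alpha)y_1-y_2$. The maxima of these two expressions over the allowed outcomes are
$$(2-\alpha)WM+N\|(1-\alpha,1)\|\qquad\text{and}\qquad\alpha WM+N\|(1+\alpha,1)\|.$$
Their mean exceeds $WM+\sqrt2N$ by the strict triangle inequality. •

## 3 A Lower Bound for Arbitrary Loss-Functions

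The adversary of Theorem 2.2 controls only the sum $\lambda\|w\|^2+\|\eta\|^2$. The learner determines the signs of the errors, and these decide how the sum is split between weights and misfit. This is the source of the factor $\sqrt2$. We remove it in two steps.

- Many copies of one design are played in parallel, and they are rotated before each step. At the price of one copy, the split becomes independent of the signs.
- Plans for two values of $\lambda$ are mixed, so that the split meets both bounds $W$ and $N$.

Given $\lambda$, a design and numbers $e_t\ge0$, define the *cost* $(\omega,\nu)$ by
$$\omega=\sum_te_t^2\|g_t\|^2,\qquad \nu=\sum_te_t^2/\rho_t-\lambda\omega .$$

**Lemma 3.1** *Consider a design of length $m$ in $\mathbb R^n$ with numbers $e_t\ge 0$ and cost $(\omega,\nu)$, and let $b\ge0$ be an integer. In dimension $(b+1)n$ and in $(b+1)m$ trials, an adversary can force loss at least $b\sum_tl(e_t)$ on a sequence that is described by a weight vector of squared norm $b\omega$ and a misfit of squared norm $b\nu$. In particular, $\nu\ge0$.*

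**Proof** Identify $\mathbb R^{(b+1)n}$ with the $n\times(b+1)$ matrices under the Frobenius inner product. The adversary simulates $B^\lambda$ in this space. The symbols $C_t,g_t,\rho_t$ refer to the given design in $\mathbb R^n$.

The game has $m$ phases. Let $Z$ be the weight matrix of the simulation at the start of phase $t$. Choose an orthonormal base $u_0,\dots,u_b$ of $\mathbb R^{b+1}$ such that
$$u_1,\dots,u_b\ \perp\ Z'g_t. \tag{4}$$
Present the instances $x_tu_0',\dots,x_tu_b'$, each of norm $\|x_t\|$. The outcome for $x_tu_i'$ is the prediction of the simulation plus $\sigma_ie_t$. Here $\sigma_0=0$, and for $i\ge1$ the sign $\sigma_i=\pm1$ is chosen so that the learner errs by at least $e_t$. This forces the claimed loss.

We show by induction that, at the start of phase $t$, the matrix of the simulation is the operator $Y\mapsto C_{t-1}Y$. The orthogonal subspaces $\{vu_i':v\in\mathbb R^n\}$ are invariant under this operator. The instance $x_tu_i'$ changes the operator only on the $i$-th subspace, from $C_{t-1}$ to $C_t$. This proves the induction step. It also shows that the trial has growth factor $\rho_t$ and adds $\sigma_ie_tg_tu_i'$ to the weights.

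So phase $t$ replaces $Z$ by $Z+e_tg_tu'$, where $u=\sum_{i\ge1}\sigma_iu_i$. We have $\|u\|^2=b$, and (4) gives $\langle Z,g_tu'\rangle=g_t'Zu=0$. Hence the squared norm of the weights grows by exactly $be_t^2\|g_t\|^2$, and it ends at $b\omega$. By Lemma 2.1, the misfit of the final weights has squared norm $b\sum_te_t^2/\rho_t-\lambda b\omega=b\nu$. •

**Theorem 3.2** *For every loss-function $l$ and every integer $b\ge4$,*
$$E_l(M,\sqrt b\,W,\sqrt b\,N,bn,bm)\ \ge\ (b-3)\,U_l(M,W,N,n,m).$$

**Proof** We may assume $U_l>0$. Let $0<u<U_l$. For each $\lambda>0$ choose a $\lambda$-plan of value at least $u$, and let $P_\lambda=(\omega_\lambda,\nu_\lambda)$ be its cost. Both coordinates are nonnegative, and (2) says that
$$\lambda\omega_\lambda+\nu_\lambda\le\lambda W^2+N^2. \tag{5}$$

Put $c=b/(b-2)>1$. We claim that the convex hull of the points $P_\lambda$ meets the open quadrant
$$G=\{(\omega,\nu):\omega<cW^2,\ \nu<cN^2\}.$$
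Otherwise a separating line gives $\alpha,\beta\ge0$, not both zero, with
$$\alpha\omega_\lambda+\beta\nu_\lambda\ge c(\alpha W^2+\beta N^2)\qquad\text{for all }\lambda.$$
If $\alpha,\beta>0$, this contradicts (5) at $\lambda=\alpha/\beta$. If $\beta=0$, it contradicts $\omega_\lambda\le W^2+N^2/\lambda$ for large $\lambda$. If $\alpha=0$, it contradicts $\nu_\lambda\le\lambda W^2+N^2$ for small $\lambda$.

Thus some polygon spanned by finitely many $P_\lambda$ has a point in $G$. Decrease both coordinates of this point until it reaches the boundary of the polygon. We obtain two plans and weights $\theta_1,\theta_2\ge0$ with sum $1$ such that $\theta_1P_{\lambda_1}+\theta_2P_{\lambda_2}\in G$.

Let $b_i=\lfloor\theta_i(b-2)\rfloor$, so that $b-3\le b_1+b_2\le b-2$. Apply Lemma 3.1 to the first plan with $b_1$. Then apply it, in an orthogonal subspace, to the second plan with $b_2$. This takes at most $bn$ dimensions and $bm$ trials. The squared norms of weights and misfit are the coordinates of $b_1P_{\lambda_1}+b_2P_{\lambda_2}$, so they are at most $bW^2$ and $bN^2$. The learner pays at least $(b-3)u$. •

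**Corollary 3.3** *Let $l$ be a loss-function with $l(e)=O(1+e^2)$, and fix $M,W,N,n,m$. Write $E[b]$ and $B[b]$ for $E_l$ and $B^*_l$ at $(M,\sqrt bW,\sqrt bN,bn,bm)$. Then $E[b]/b$ and $B[b]/b$ converge to the same finite limit as $b\to\infty$.*

**Proof** Define $U[b]$ in the same way, and let $\Lambda=\sup_cU[c]/c$. For $\lambda=M^2$ all growth factors are at most $2$. Every such plan counted in $U[c]$ therefore has $\sum_te_t^2\le2c(W^2M^2+N^2)$. Hence $\Lambda$ is finite.

By (3), $E[b]\le B[b]\le b\Lambda$. For fixed $c$ and $b\ge4c$, Theorem 3.2 and monotonicity give $E[b]\ge(\lfloor b/c\rfloor-3)\,U[c]$. So $\liminf_b E[b]/b\ge\Lambda$. •

If $l$ is convex, the signs in Lemma 3.1 may be drawn by fair coins. The lower bounds of this section then also hold for the expected loss of randomized learners.

## 4 The Minimum Total $r$-Loss

Throughout this section $0<r<2$ and $p=r/(2-r)$. Let $\Psi_\lambda(n,m)$ be the maximum of $\sum_t\rho_t^p$ over all designs of length $m$ in $\mathbb R^n$. Hölder's inequality gives
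$$\sum_te_t^r\le\Big(\sum_te_t^2/\rho_t\Big)^{r/2}\Big(\sum_t\rho_t^p\Big)^{1-r/2},$$
with equality if $e_t^2$ is proportional to $\rho_t^{p+1}$. Therefore
$$U_r^\lambda=(\lambda W^2+N^2)^{r/2}\,\Psi_\lambda(n,m)^{1-r/2}. \tag{6}$$

In the noise-free case, the worst designs are found by orthonormalization [11]. For $m>n$ we describe designs by their eigenvalues instead, as is done in frame theory [6]. We use the classical interlacing theorem for rank-one updates and its converse [10, Section 4.3], applied once per trial.

**Fact 4.1** *Let $a_1(t)\ge\dots\ge a_n(t)$ be the eigenvalues of $C_t$. Then*
$$a_i(0)=\lambda,\qquad a_i(t-1)\le a_i(t),\qquad a_{i+1}(t)\le a_i(t-1). \tag{7}$$
*Conversely, every array satisfying (7) is the array of eigenvalues of some sequence $x_1,x_2,\dots\in\mathbb R^n$.*

Taking traces and determinants gives
$$\|x_t\|^2=\sum_i\big(a_i(t)-a_i(t-1)\big),\qquad \ln\rho_t=\sum_i\ln\frac{a_i(t)}{a_i(t-1)}. \tag{8}$$

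Bounds on sums of functions of $\rho_t$ are known as elliptical potential lemmas [1, 7]. The usual proof bounds $\sum_t\ln\rho_t$ through the determinant of $C_m$. The next theorem finds the exact maximum for every positive power.

**Theorem 4.2** *For all $p,\lambda>0$ and all integers $n,k\ge1$,*
$$\Psi_\lambda(n,kn)=n\sum_{j=0}^{k-1}\Big(1+\frac{M^2}{\lambda+jM^2}\Big)^p .$$

**Proof** The value on the right is attained by passing $k$ times through an orthogonal base of vectors of length $M$. For the upper bound, scale so that $M=1$. Appendix A constructs a positive nonincreasing function $\psi$ on $(0,\infty)$ such that

(i) $\int_a^{a+1}\psi(s)\,ds=(1+1/a)^p-1$ for all $a>0$, and

(ii) $s\psi(s)$ is convex and nonincreasing.

Fix a trial $t$, and let $S=\bigcup_i[a_i(t-1),a_i(t)]$. By (7), these intervals have disjoint interiors. By (8), $S$ has length $|S|\le1$ and $\int_Sds/s=\ln\rho_t$. We claim that
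$$\rho_t^p-1\le\int_S\psi. \tag{9}$$

This is clear if $\rho_t=1$. Otherwise put $a=1/(\rho_t-1)$ and $J=[a,a+1]$. Then $\int_Jds/s=\ln\rho_t$, and (i) gives $\int_J\psi=\rho_t^p-1$. Let $\alpha-\beta s$ be the affine function that agrees with $s\psi(s)$ at the ends of $J$. By (ii), we have $\beta\ge0$, and $\psi(s)$ is at most $\alpha/s-\beta$ on $J$ and at least $\alpha/s-\beta$ outside $J$. Hence
$$\int_S\psi-\int_J\psi\ \ge\ \int_S\Big(\frac\alpha s-\beta\Big)ds-\int_J\Big(\frac\alpha s-\beta\Big)ds=\beta(1-|S|)\ge0 ,$$
which proves (9).

Now sum (9) over all $kn$ trials. The function $z\mapsto\int_\lambda^z\psi$ is concave and increasing, and the final eigenvalues have mean at most $\lambda+k$. So
$$\sum_t(\rho_t^p-1)\le\sum_i\int_\lambda^{a_i(kn)}\psi\le n\int_\lambda^{\lambda+k}\psi .$$
Applying (i) to the $k$ unit intervals completes the proof. •

**Theorem 4.3** *Let $0<r<2$ and $m=kn$ for an integer $k\ge 1$. Put*
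$$V=\min_{\lambda>0}\ (\lambda W^2+N^2)^{r/2}\Bigg(n\sum_{j=0}^{k-1}\Big(1+\frac{M^2}{\lambda+jM^2}\Big)^{r/(2-r)}\Bigg)^{1-r/2}.$$
*Then*
$$(1-1/n)^{1-r/2}\,V\le E_r(M,W,N,n,m)\le B_r^*(M,W,N,n,m)\le V .$$

**Proof** The upper bounds follow from (3), (6) and Theorem 4.2. For the lower bound let $n\ge2$, and take the one-dimensional design $x_1=\dots=x_k=M$. It has
$$\frac1{\rho_t}=1-\frac{M^2}{\lambda+tM^2},\qquad g_t=\frac M{\lambda+tM^2},\qquad\frac{d\rho_t}{d\lambda}=-\rho_t^2g_t^2 .$$
The minimum defining $V$ is attained where $(\lambda W^2+N^2)\big(\sum_{t\le k}\rho_t^p\big)^{1/p}$ is least. This expression tends to infinity as $\lambda\to0$ and as $\lambda\to\infty$, so a minimizer exists. At the minimizer, its logarithmic derivative vanishes:
$$\frac{W^2}{\lambda W^2+N^2}=\frac{\sum_t\rho_t^{p+1}g_t^2}{\sum_t\rho_t^p}. \tag{10}$$

Let $b=n-1$. Put $e_t^2=c\rho_t^{p+1}$, where $c$ is defined by $bc\sum_t\rho_t^p=\lambda W^2+N^2$. By (10), the cost satisfies $b\omega=W^2$, and consequently $b\nu=N^2$. So Lemma 3.1 produces an allowed sequence in dimension $n$ with $kn$ trials. Since $(p+1)r/2=p$, the loss it forces is
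$$bc^{r/2}\sum_t\rho_t^p=(\lambda W^2+N^2)^{r/2}\Big(b\sum_t\rho_t^p\Big)^{1-r/2}=(1-1/n)^{1-r/2}\,V.\quad\bullet$$

For example, let $r=M=W=N=1$ and $m=2n$. Then $V=\sqrt{(4+2\sqrt2)n}\approx2.61\sqrt n$. The bounds (1) are about $2.41\sqrt n$ and $2.83\sqrt n$, so neither is asymptotically exact. The lower one does have the right order of magnitude.

**Corollary 4.4** *Let $0<r<2$ and $m\ge n$.*

1. *For $L$ as in (1), we have $L/2\le E_r\le6L$.*
2. *Let $N=WM(n/m)^{1/r-1/2}$, and let $\lambda=K^2$ with $K=M$ or $K=\sqrt{MN/W}$. Then $B_r^\lambda\ge\frac1{48}(m/n)^{(2-r)/4}E_r$.*

**Proof** The lower bound in part 1 was explained in Section 1. Theorem 4.2 with $k=\lceil m/n\rceil$ gives $\Psi_\lambda(n,m)\le n(1+M^2/\lambda)^p+2^pm$. Inserting this into (6) with $\lambda=N^2/W^2$ yields
$$E_r\le2^{r/2}\Big((W^2M^2+N^2)^{r/2}n^{1-r/2}+2^{r/2}N^rm^{1-r/2}\Big)\le6L .$$

In part 2, both choices satisfy $\sqrt{MN/W}\le K\le M$. Fix a unit vector $v$. Present $x_t=(K/\sqrt m)v$ in every trial, with target $Wv$ and no misfit. The error of $B^\lambda$ in trial $t$ is
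$$\frac{WK/\sqrt m}{1+(t-1)/m}\ge\frac{WK}{2\sqrt m}.$$
Hence
$$B_r^\lambda\ge\tfrac14(WMN)^{r/2}m^{1-r/2}=\tfrac14(m/n)^{(2-r)/4}(WM)^rn^{1-r/2}.$$
By part 1, $E_r\le12(WM)^rn^{1-r/2}$ for this $N$. •

For general $m$, we use Theorem 3.2 without knowing the best design. It suffices to show that copies of a smaller design are almost as good.

**Lemma 4.5** *For integers $c\ge1$ and $m\ge n$,*
$$c\,\Psi_\lambda(n,m)\ge(1-1/n)\,\Psi_\lambda(cn,cm).$$

**Proof** Among the designs attaining $\Psi_\lambda(cn,cm)$, choose one for which $(\rho_1,\rho_2,\dots)$ is lexicographically largest. It exists by compactness.

Its growth factors are nonincreasing. Suppose instead that $\rho_t<\rho_{t+1}$, and exchange $x_t$ and $x_{t+1}$. The product of the two factors is unchanged, as are all other factors. The first of the two becomes at least the old $\rho_{t+1}$. So the sum of $p$-th powers does not decrease while the sequence increases lexicographically, a contradiction.

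Average the eigenvalues of this design in blocks:
$$\bar a_i(t)=\frac1c\sum_{j=1}^ca_{c(i-1)+j}(ct)\qquad(1\le i\le n,\ 0\le t\le m).$$
Iterating (7) gives $a_{i+c}(t+c)\le a_i(t)$, so $\bar a$ satisfies (7). The sum $\sum_i\bar a_i(t)$ grows by at most $M^2$ per step. By Fact 4.1, $\bar a$ comes from a design of length $m$ in $\mathbb R^n$. Call its growth factors $\bar\rho_t$.

Concavity of the logarithm and monotonicity of the $\rho_t$ give, for every $t$,
$$\sum_{s\le t}\ln\bar\rho_s=\sum_i\ln\frac{\bar a_i(t)}\lambda\ \ge\ \frac1c\sum_{s\le ct}\ln\rho_s\ \ge\ \sum_{s\le t}\ln\rho_{cs}.$$
Convexity of the exponential and summation by parts now yield
$$\sum_{s\le m}(\bar\rho_s^{\,p}-\rho_{cs}^p)\ge\sum_{s\le m}p\,\rho_{cs}^p\,(\ln\bar\rho_s-\ln\rho_{cs})\ge0 ,$$
because the weights $\rho_{cs}^p$ are positive and nonincreasing. Therefore
$$c\,\Psi_\lambda(n,m)\ge c\sum_{s\le m}\rho_{cs}^p\ge\sum_{t>c}\rho_t^p\ge\Psi_\lambda(cn,cm)-c(1+M^2/\lambda)^p .$$
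Finally, a design that starts with an orthogonal base shows $\Psi_\lambda(cn,cm)\ge cn(1+M^2/\lambda)^p$. •

**Theorem 4.6** *For $0<r<2$ and all $M,W,N,n,m$,*
$$E_r(M,W,N,n,m)\ge\big(1-6/\sqrt n\big)\,B_r^*(M,W,N,n,m).$$

**Proof** For $m\le n$ we have $E_r=B_r^*$, as noted in Section 1. So assume $m>n>36$. Put
$$b=\lfloor\sqrt n\rfloor,\qquad c=b+1,\qquad n_0=\lceil n/c\rceil,\qquad m_0=\lceil m/c\rceil .$$
Since $b^2\le n$, we have $bn_0\le b(n+b)/(b+1)\le n$. Likewise $bm_0\le m$. Theorem 3.2, formula (6) and Lemma 4.5 give
$$\begin{aligned}
E_r(M,W,N,n,m)&\ge(b-3)\,b^{-r/2}\,U_r(M,W,N,n_0,m_0)\\
&\ge(b-3)\,b^{-r/2}\Big(\frac{1-1/n_0}c\Big)^{1-r/2}U_r(M,W,N,cn_0,cm_0)\\
&\ge(1-4/c)(1-1/n_0)\,U_r(M,W,N,n,m).
\end{aligned}$$
Now use $c\ge\sqrt n$, $n_0\ge\sqrt n/2$ and (3). •

## 5 The Minimum Total Discrete Loss

If $n\gamma^2>(WM+N)^2$, then $E^D_\gamma=\lfloor(WM+N)^2/\gamma^2\rfloor$. Orthogonal instances force this many errors, and the total $2$-loss $(WM+N)^2$ of $B^{nt}$ permits no more. In the remaining case the answer depends on the dimension.

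**Theorem 5.1** *Let $n\gamma^2\le(WM+N)^2$, and let $\kappa$ be the largest real number $\kappa\ge1$ such that*
$$\kappa n\gamma^2\le(\lambda W^2+N^2)\Big(1+\frac{\kappa M^2}\lambda\Big)^{1/\kappa}\qquad\text{for all }\lambda>0. \tag{11}$$
*Then*
$$(1-9n^{-1/4})\,\kappa n\le E^D_\gamma(M,W,N,n)\le\kappa n .$$
*The upper bound is achieved by $B^\lambda$ for a suitable $\lambda$.*

The upper bound is the standard determinant argument [1]. To match it, a design must have nearly equal growth factors, although its instances have nearly full length. We obtain such a design by letting many eigenvalues rise slowly, one behind the other.

**Proof** Scale so that $M=1$. The set of $\kappa\ge1$ satisfying (11) is closed. It contains $1$ by the Cauchy–Schwarz inequality, and it is bounded because $(1+\kappa/\lambda)^{1/\kappa}\le1+1/\lambda$. So $\kappa$ is well defined.

*Upper bound.* Let $k=\lfloor\kappa n\rfloor+1$. As $k/n>\kappa$, there is a $\lambda$ with
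$$k\gamma^2>(\lambda W^2+N^2)\big(1+k/(n\lambda)\big)^{n/k}. \tag{12}$$
Suppose that $B^\lambda$ errs by at least $\gamma$ in a set $T$ of $k$ trials. Deleting all other trials can only increase the growth factors in $T$. Hence
$$\prod_{t\in T}\rho_t\le\det\Big(I+\frac1\lambda\sum_{t\in T}x_tx_t'\Big)\le\big(1+k/(n\lambda)\big)^n .$$
By (2) and the inequality of arithmetic and geometric means,
$$\lambda W^2+N^2\ge\gamma^2\sum_{t\in T}1/\rho_t\ge k\gamma^2\big(1+k/(n\lambda)\big)^{-n/k}.$$
This contradicts (12).

*Lower bound.* Let $q=\lfloor n^{1/4}\rfloor$. We may assume $q\ge9$. Put $n_0=q^3$ and $m_0=\lfloor\kappa n_0\rfloor$. Given $\lambda>0$, let $\mu=\lambda+1/q$ and define the continuous nondecreasing function
$$h(\tau)=\begin{cases}\lambda,&\tau\le0,\\ \lambda(\mu/\lambda)^{\tau/\kappa},&0\le\tau\le\kappa,\\ \mu+(\tau-\kappa)/q^2,&\kappa\le\tau\le(q^2+1)\kappa,\\ \mu+\kappa,&\tau\ge(q^2+1)\kappa.\end{cases}$$
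Set $a_i(t)=h(t-(i-1)\kappa)$ for $1\le i\le n_0$ and $0\le t\le m_0$. Since $\kappa\ge1$, this array satisfies (7). By Fact 4.1 it comes from vectors $x_1,\dots,x_{m_0}\in\mathbb R^{n_0}$.

Let $T_t$ be the union of the unit intervals $[t-1,t]-(i-1)\kappa$ for $1\le i\le n_0$. They have disjoint interiors, so (8) becomes
$$\|x_t\|^2=\int_{T_t}\dot h(\tau)\,d\tau,\qquad\ln\rho_t=\int_{T_t}\frac{\dot h(\tau)}{h(\tau)}\,d\tau ,$$
where $\dot h$ is the derivative of $h$. The set $T_t$ meets each period $[j\kappa,(j+1)\kappa]$ in length at most $1$. Period $0$ contributes at most $1/q$ to the first integral, and each of the periods $1,\dots,q^2$ contributes at most $1/q^2$. Thus $\|x_t\|\le M_0$, where $M_0^2=\exp(1/q)$.

Call trial $t$ *steady* if $(q^2+1)\kappa\le t\le\kappa n_0$. The number of steady trials is at most $\kappa n_0$ and at least $(n_0-q^2-2)\kappa\ge(1-2/q)\kappa n_0$. For a steady trial, $T_t$ meets each of the periods $0,\dots,q^2$ in length exactly $1$. With $\delta=\kappa/q^2$, we get
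$$\kappa\ln\rho_t\ \ge\ \ln\frac\mu\lambda+\sum_{j=1}^{q^2}\frac\delta{\mu+j\delta}\ \ge\ \ln\frac\mu\lambda+\ln\frac{\mu+\kappa}\mu-\frac\delta\mu\ \ge\ \ln\Big(1+\frac\kappa\lambda\Big)-\frac\kappa q .$$

Put $e_t=\gamma$ in steady trials and $e_t=0$ otherwise. By (11),
$$\sum_te_t^2/\rho_t\le\kappa n_0\gamma^2\exp(1/q)\,(1+\kappa/\lambda)^{-1/\kappa}\le s^2(\lambda W^2+N^2),\qquad s^2=\frac{n_0}n\exp(1/q).$$
The numbers $M_0,s,n_0,m_0$ do not depend on $\lambda$. For the discrete $\gamma$-loss $l$, we have therefore shown
$$U_l(M_0,sW,sN,n_0,m_0)\ge(1-2/q)\,\kappa n_0 .$$

Apply Theorem 3.2 with $b=\lfloor\exp(-2/q)\,n/n_0\rfloor\ge4$. Then divide the instances by $M_0$ and multiply the weights by $M_0$. Since $bs^2M_0^2\le1$ and $bn_0\le n$, the resulting sequences are allowed for $(1,W,N,n)$. Moreover,
$$(b-3)n_0\ge(1-2/q)n-4q^3\ge(1-6/q)n .$$
Hence $E_\gamma^D\ge(1-8/q)\kappa n$. The theorem follows from $8/q\le9/(q+1)\le9n^{-1/4}$. •

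By Corollary 4.4, the $r$-losses due to the unknown weights and to the misfit add up, apart from a constant factor. The discrete loss behaves differently.

**Corollary 5.2** *Let $N^2=n\gamma^2$ and $R=WM/N$. As $n$ and $R$ both tend to infinity,*
$$E^D_\gamma(M,W,N,n)=(2+o(1))\,n\,\frac{\ln R}{\ln\ln R},$$
*although the weights alone, or the misfit alone, can force at most $n$ errors of size $\gamma$ or more.*

**Proof** With $z=\lambda W^2/N^2$, condition (11) reads
$$\kappa\le(1+z)(1+\kappa R^2/z)^{1/\kappa}\qquad\text{for all }z>0.$$
Taking $z=1$ gives $\kappa\ln(\kappa/2)\le\ln(1+\kappa R^2)$. Conversely, the right-hand side is at least $\big((1+z)(1+\kappa R^2/z)\big)^{1/\kappa}\ge R^{2/\kappa}$. So (11) holds whenever $\kappa\ln\kappa\le2\ln R$. Together these give $\kappa\sim2\ln R/\ln\ln R$, and Theorem 5.1 applies.

Without misfit, Bernstein's algorithm errs at most $n$ times. With zero weights, predicting $0$ gives at most $N^2/\gamma^2=n$ errors of size $\gamma$ or more. •

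## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems 24*, 2011.

[2] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. arXiv:2307.03848, 2023.

[3] K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43:211–246, 2001.

[4] P. L. Bartlett, W. M. Koolen, A. Malek, E. Takimoto, and M. K. Warmuth. Minimax fixed-design linear regression. In *Proceedings of COLT*, 2015.

[5] E. J. Bernstein. Absolute error bounds for learning linear functions online. In *Proceedings of COLT*, 1992.

[6] J. Cahill, M. Fickus, D. G. Mixon, M. J. Poteet, and N. Strawn. Constructing finite frames of a given spectrum and set of lengths. *Applied and Computational Harmonic Analysis*, 35:52–73, 2013.

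[7] A. Carpentier, C. Vernade, and Y. Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv:2010.10182, 2020.

[8] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7:604–619, 1996.

[9] P. Gaillard, S. Gerchinovitz, M. Huard, and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. arXiv:1805.11386, 2018.

[10] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013.

[11] N. Klasner and H. U. Simon. From noise-free to noise-tolerant and from on-line to batch learning. In *Proceedings of COLT*, 1995.

[12] P. M. Long. Absolute loss bounds for prediction using linear functions. Technical report, National University of Singapore, 1996.

[13] A. A. Melkman and C. A. Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. *SIAM Journal on Numerical Analysis*, 16:87–105, 1979.

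[14] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69:213–248, 2001.

[15] F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. arXiv:1112.1390, 2011.

## A Construction of the Function $\psi$

Fix $p>0$. For $j\ge1$ let $c_j=p(p+1)\cdots(p+j-1)/(j-1)!$. This sequence increases, since $c_{j+1}/c_j=(p+j)/j$. For $u,s>0$ define
$$H(u)=\frac1{\exp(u)-1}\sum_{j\ge1}c_j\frac{u^j}{j!},\qquad\psi(s)=\int_0^\infty\exp(-su)\,H(u)\,du .$$
The function $\psi$ is positive and nonincreasing. All terms are nonnegative, so we may integrate term by term. For $a>0$,
$$\int_a^{a+1}\psi(s)\,ds=\sum_{j\ge1}\frac{c_j}{j!}\int_0^\infty u^{j-1}\exp(-(a+1)u)\,du=\sum_{j\ge1}\frac{c_j}{j}(a+1)^{-j}=\Big(1-\frac1{a+1}\Big)^{-p}-1,$$
where the last step is the binomial series. This is property (i), and it also shows that $\psi$ is finite.

The number $H(u)$ is the mean of $c_j$ when $j\ge1$ is drawn with probability proportional to $u^j/j!$. Differentiation shows that $u\dot H(u)$ is the covariance of $j$ and $c_j$ under this distribution. It is nonnegative because $c_j$ increases. Writing $H(u)=p+\int_0^u\dot H$ and exchanging the order of integration gives
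$$s\psi(s)=p+\int_0^\infty\exp(-su)\,\dot H(u)\,du .$$
The right-hand side is convex and nonincreasing in $s$, which is property (ii).
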